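# On the Safe Range of Gaussian Noise Injection for Arbitrary Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding Gaussian noise to training images is a common way to prepare an image-to-image (I2I) model for noisy inputs. For Gaussian sources, Shi et al. (2024) proved that any positive training variance up to twice the inference variance reduces the KL-divergence between the inference and training inputs. We determine what remains of this rule for arbitrary sources on $\mathbb R^d$ under isotropic Gaussian inference noise. Let $r\ge1/2$ be the ratio of training variance to inference variance. Up to absolute constants, the largest factor by which injection can multiply the divergence of clean training is
$$d\,(r-1)^2+\frac{d^{3/2}}{r}\operatorname{dist}(r,\mathbb Z)^3 .$$
The window around $r=1$ that is safe for every source therefore has width of order $d^{-1/2}$. In high dimension the worst case is also not monotone in $r>1$: it has order $d^{3/2}$ at $r=3/2$ and order $d$ at $r=2$. The main tool is an inequality, with optimal dependence on $d$, that bounds the Fisher information about the noise variance by the squared Hellinger distance between the clean and noisy sources.

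## 1 Introduction

An I2I model trained on clean images can fail when its inputs are noisy. Gaussian noise injection addresses this by moving the training inputs towards the inputs expected at inference. The inference noise level is seldom known exactly, so it matters how far the two levels may differ before injection stops helping.

Shi et al. (2024) measure the mismatch by the KL-divergence from the inference inputs to the training inputs. For a Gaussian source, their Theorem 2 shows that injection improves on clean training whenever the inference variance is at least half the training variance. We call this the *half-variance rule*. It involves neither the dimension nor the covariance of the source, which suggests that it might hold much more widely. We study three questions:

- If noise barely changes a source, how sensitive can the noisy source be to the noise level?
- Over all sources, by what factor can a mismatched training level be worse than clean training?
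- Which training levels are safe for every source?

Throughout, the inference noise is isotropic Gaussian. First, we bound the sensitivity to the noise level by the Hellinger distance between the clean and noisy sources, with no assumption on the source (Theorem 1). Second, we find the worst-case factor up to absolute constants, in every dimension and for every variance ratio $r\ge1/2$ (Theorem 2). Third, we deduce that the safe window around $r=1$ has width $\Theta(d^{-1/2})$ (Corollary 1). We also show that the training level that is optimal for Gaussian sources can be far from optimal for a standard image model (Proposition 1).

## 2 Related Work

Besides the half-variance rule, Shi et al. (2024) prove for Gaussian sources that $\lambda_{\max}/2$ is the best training variance on average when the inference variance is uniform on $[0,\lambda_{\max}]$. For general sources they give local expansions. For Gaussian mixtures they extend both conclusions to a convexity upper bound on the divergence. Comparing upper bounds does not compare the divergences themselves, which is our concern.

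In information theory, Verdú (2010) and Klartag & Ordentlich (2024) study two different sources under the same noise level. We study one source under two levels. That setting arises in blind denoising, where Kadkhodaie et al. (2026) and Shen (2026) show that noise levels can be told apart under assumptions such as low intrinsic dimension or strong log-concavity. Our estimates go in the opposite direction and hold for all sources.

The closest analytic result is the strong converse inequality of Ditzian & Ivanov (1993). For a bounded holomorphic semigroup on a Banach space, it controls $\|t\,\partial_tT_tf\|$ by $\|T_tf-f\|$. Hytönen & Naor (2019, Lemma 27) record the bound $\|t\,\partial_tT_t\|\lesssim\sqrt d$ for the heat semigroup on $L^q$. These results concern a fixed norm, whereas Fisher information is weighted by the evolving density. Theorem 1 is a Hellinger counterpart of the strong converse inequality, and its final absorption step follows the pattern of Ditzian and Ivanov.

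Our proofs also use the Euclidean Li–Yau–Hamilton inequality (Li & Yau, 1986; Hamilton, 1993) and the martingale approach to Littlewood–Paley estimates (Stein, 1970). Comparing two heat flows run at different speeds is a known device for dimensional inequalities; see Bakry, Bolley & Gentil (2012).

To our knowledge, no earlier work determines the worst-case ratio between the divergences of noisy and clean training. The **aim** of this paper is to determine its order.

## 3 Theoretical Analysis

Let the source $X$ have an arbitrary law $P$ on $\mathbb R^d$, and let $N\sim\mathcal N(0,\mathbf I_d)$ be independent of $X$. Write $P_t$ for the law of $X+\sqrt t\,N$, and $p_t$ for its density when $t>0$.

With inference variance $s$ and training variance $t$, the mismatch is $D(P_s\|P_t)$. This is $\theta_g(t,s\mathbf I_d)$ in the notation of Shi et al. For a fixed generator, it equals the divergence between the joint input–output laws and bounds the divergence between the outputs. Clean training has mismatch $D(P_s\|P)$.

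We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2\le D$. The letters $c$ and $C$ denote positive absolute constants. Further notation and all proofs are in the Appendix.

### 3.1 Relation between Hellinger distance and score functions

Define the time score $u_t=\partial_t\log p_t$, the spatial score $v_t=\nabla\log p_t$, and
$$I(t)=\int u_t^2\,p_t,\qquad V(t)=\int|v_t|^4\,p_t .$$
Thus $I(t)$ is the Fisher information that one noisy image carries about its noise variance.

**Theorem 1.** *For every $d\ge1$, every probability measure $P$ on $\mathbb R^d$, and all $0<t\le s$,*
$$I(t)\le C\,\frac d{t^2}\,H^2(P,P_s),\qquad V(t)\le C\,\frac{d^2}{t^2}\,H^2(P,P_s).\tag{1}$$

A point mass has $I(t)=d/(2t^2)$, $V(t)=d(d+2)/t^2$ and $H^2=2$, so the dependence on $d$ and $t$ is optimal. Without the factor $H^2$, both bounds follow from Jensen's inequality. That factor makes a comparison with clean training possible, since the clean mismatch can be arbitrarily small.

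The difficulty is that the curve $t\mapsto P_t$ can move quickly and still return close to $P$ at time $s$. Theorem 1 limits how quickly.

### 3.2 Worst-case analysis for mismatched noise levels

Define
$$R_d(r)=\sup_P\frac{D(P_s\|P_{rs})}{D(P_s\|P)},$$
where the supremum runs over sources on $\mathbb R^d$ with $D(P_s\|P)<\infty$. The denominator is positive because $P_s\ne P$. By scaling, $R_d(r)$ does not depend on $s$. Let $\langle r\rangle=\operatorname{dist}(r,\mathbb Z)$ and
$$\Gamma_d(r)=d\,(r-1)^2+\frac{d^{3/2}\langle r\rangle^3}{r}.$$

**Theorem 2.** *Let $d\ge1$ and $r\ge1/2$.*

1. *For every source $P$ and every $s>0$,*
$$D(P_s\|P_{rs})\le C\,\Gamma_d(r)\,H^2(P,P_s)\le C\,\Gamma_d(r)\,D(P_s\|P).\tag{2}$$
2. *This factor is optimal: $c\,\Gamma_d(r)\le R_d(r)\le C\,\Gamma_d(r)$.*

**Part 1** is a guarantee for all sources, including discrete and heavy-tailed ones. Its Hellinger form remains informative when the clean mismatch is infinite.

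**Part 2** gives the following regimes for large $d$.

| Variance ratio | Order of $R_d(r)$ |
|---|---|
| $\lvert r-1\rvert\le d^{-1/2}$ | $d(r-1)^2$ |
| $d^{-1/2}\le\lvert r-1\rvert\le1/2$ | $d^{3/2}\lvert r-1\rvert^3$ |
| fixed non-integer $r\ge 1/2$ | $d^{3/2}$ |
| fixed integer $r\ge2$ | $d$ |

Integers are special because data processing gives $H(P_{js},P_{(j+1)s})\le H(P,P_s)$. A source that nearly returns to itself at time $s$ therefore does so again at times $2s$ and $3s$. Data processing gives no such control between these times.

### 3.3 Selection of the training noise level

**Corollary 1.** *Let $d\ge1$, $s,t>0$ and $r=t/s$.*

1. *If $|r-1|\le c/\sqrt d$, then $D(P_s\|P_t)\le\frac12D(P_s\|P)$ for every source.*
2. *If $\min\{r,|r-1|\}\ge C/\sqrt d$, then some source has $2D(P_s\|P)\le D(P_s\|P_t)<\infty$.*

For arbitrary sources, the factor $2$ in the half-variance rule thus becomes $1+\Theta(d^{-1/2})$.

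The average-case choice $\lambda_{\max}/2$ also fails to extend. It fails for a Gaussian scale mixture, a standard model of natural image statistics (Wainwright & Simoncelli, 2000).

**Proposition 1.** *Let $P$ be the law of $\sqrt W N$, where $W$ is independent of $N$ and exponential with mean $\lambda_{\max}$. Let $\bar D(t)$ be the average of $D(P_s\|P_t)$ over $s\sim\mathcal U(0,\lambda_{\max})$. Then*
$$\bar D(0)\le\frac12,\qquad \bar D(t)\ge\frac d{420}\min\Big\{\frac t{\lambda_{\max}},1\Big\}^2-\frac14 .$$
*In particular, for $d>324$, every training variance that does at least as well as clean training is at most $18\lambda_{\max}/\sqrt d$.*

## 4 Examples

We take $s=1$ and write $\gamma_a=\mathcal N(0,a\mathbf I_d)$, with $\gamma_0$ the point mass at the origin.

**Gaussian sources.** For $P=\gamma_a$, we have $D(P_1\|P_r)\sim d(r-1)^2/(4a^2)$ as $a\to\infty$. The ratio to clean training tends to $(r-1)^2$, which is at most $1$ exactly when $0\le r\le2$.

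**Scale mixtures.** Let $P=\sum_{j\ge0}2^{-j-1}\gamma_j$. Then $P_1\le2P$, so $D(P_1\|P)\le\log2$. The ball $\{|x|^2\le d\}$ has $P_1$-mass at least $1/4$ and $P_2$-mass at most $e^{-0.096d}$. By (7) below, $D(P_1\|P_2)\ge0.024d-\log2$. The half-variance rule therefore fails for every $d\ge58$, which includes $8\times8$ patches.

**Concentric shells.** Noise of variance $t$ increases $|X|^2/d$ by almost exactly $t$. Place the source on many thin shells where $|x|^2/d$ is near an integer, with slowly varying weights. Unit noise carries each shell onto the next and hardly changes the source. Noise of non-integer variance carries the shells into the gaps. Appendix B.3 shows that this produces the second term of $\Gamma_d(r)$.

## 5 Conclusion

For isotropic Gaussian inference noise and $r\ge1/2$, we determined the worst-case cost of a mismatched training level up to absolute constants. The safe window around the inference variance shrinks like $d^{-1/2}$, and the cost outside it depends on the distance from $r$ to the integers.

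These results concern the divergence criterion of Shi et al.; we make no claim about the image quality of a trained network. We have not optimized the constants. We leave open whether the factor $2$ survives in the lowest dimensions, and the order of $R_d(r)$ for $r<1/2$.

## A Notations and Definitions

**Notations.** We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The symbol $\gamma_t$ also denotes the Gaussian density, and $T_tf=f*\gamma_t$. Let $X_t=X_0+B_t$, where $X_0\sim P$ and $B$ is an independent Brownian motion. Inside expectations, a function $F_t(x)$ is evaluated at $X_t$, and $\|F_t\|=(\mathbb E|F_t|^2)^{1/2}$.

**Regularity.** It suffices to prove (1) and (2) for sources with finite moments of all orders. For a general source, condition on larger and larger balls. The Hellinger distances converge, and the left-hand sides are lower semicontinuous by Fatou's lemma.

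The function $\log p_t$ and its derivatives grow at most polynomially in $x$, locally uniformly in $t>0$. Indeed, each ratio $\partial^\alpha p_t/p_t$ is a posterior mean of a polynomial in $x-X_0$. If $P(|X_0|\le\rho)\ge1/2$, then $p_t(x)$ is at least half the value of $\gamma_t$ at radius $|x|+\rho$. The region $|x-X_0|>2(|x|+\rho)$ therefore contributes a bounded amount to that mean.

For sources with all moments, this justifies the integrations by parts and the differentiations under the integral below. We call a source *regular* if it equals $\mu*\gamma_{t_0}$ with $t_0>0$ and $\mu$ having all moments. For a regular source, these properties extend to $t=0$.

**Reverse martingales.** Let $\mathcal G_t=\sigma(X_\tau:\tau\ge t)$. Suppose that $f_t$ is integrable and $f_t=T_{t-\tau}f_\tau$ for $\tau\le t$. Bayes' rule and the heat equation show that $F_t=f_t/p_t$ satisfies
$$\mathbb E[F_\tau\mid\mathcal G_t]=F_t,\qquad \frac d{dt}\mathbb E\Psi(F_t)=-\frac12\mathbb E\big[\Psi''(F_t)|\nabla F_t|^2\big].\tag{3}$$
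We use the second identity only for polynomial $\Psi$ and for $F$ with polynomially bounded derivatives. Both identities apply to $u_t$ and to the coordinates of $v_t$. In particular, $I$, $V$ and $\mathbb Eu_t^4$ are nonincreasing.

Let $S_t=(|B_t|^2-dt)/(2t^2)$. For bounded $k$, differentiating the Gaussian kernel gives
$$\frac{\partial_tT_t(kP)}{p_t}=\mathbb E[k(X_0)S_t\mid X_t],\qquad \frac{\nabla T_t(kP)}{p_t}=-\mathbb E\Big[k(X_0)\frac{B_t}t\,\Big|\,X_t\Big].\tag{4}$$
Here $\mathbb ES_t^2=d/(2t^2)$ and $\mathbb E|B_t/t|^4\le3d^2/t^2$.

**Score identities.** The heat equation gives
$$2u=\operatorname{div}v+|v|^2,\qquad \mathbb E[uF]=-\tfrac12\mathbb E[v\cdot\nabla F].\tag{5}$$
The Li–Yau–Hamilton inequality takes the form
$$\nabla v_t=t^{-2}\operatorname{Cov}(X_0\mid X_t)-t^{-1}\mathbf I_d\succeq-t^{-1}\mathbf I_d.\tag{6}$$

**Events and tails.** For every event $\Omega$, data processing gives
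$$D(\mu\|\nu)\ge\mu(\Omega)\log\frac1{\nu(\Omega)}-\log2.\tag{7}$$
We use three standard chi-square bounds:

- $\Pr(\chi_d^2\le d)\ge1/2$;
- $\Pr(\chi_d^2\le d/2)\le e^{-0.096d}$;
- $\Pr(|\chi_d^2/d-1|\ge y)\le2e^{-dy^2/8}$ for $0<y\le1$.

## B Theoretical Proofs

### B.1 Proof of Theorem 1

Put $Q(t)=I(t)/d+V(t)/d^2$. Lemmas 1 and 2 control higher moments of the scores. Lemma 3 bounds $Q$ after one unit of time, and Lemma 4 transfers that bound to earlier times.

**Lemma 1.** *Let the source have all moments, and let $F$ be smooth with $F$ and $\nabla F$ of polynomial growth. At every time $t>0$,*
$$\|Fv\|\le\sqrt{d/t}\,\|F\|+2\|\nabla F\|,\qquad \mathbb E|v|^8\lesssim d^2t^{-2}V(t).$$

*Proof.* Integration by parts and (6) give
$$\|Fv\|^2=-\mathbb E\operatorname{div}(F^2v)\le\frac dt\|F\|^2+2\|Fv\|\,\|\nabla F\|,$$
which implies the first bound. Similarly,
$$\mathbb E|v|^{2k+2}=-\mathbb E\operatorname{div}(|v|^{2k}v)\le\frac{d+2k}t\,\mathbb E|v|^{2k}.$$
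Apply this with $k=2$ and $k=3$. ∎

**Lemma 2.** *For a regular source,*
$$\int_0^\infty t\,\mathbb Eu_t^4\,dt\lesssim d\,I(0),\qquad \mathbb E\Big(\int_0^\infty u_t^2\,dt\Big)^2\lesssim d\,I(0).$$

*Proof.* Let $m_k=\mathbb Eu^{2k}$ and $n_k=\mathbb E[u^{2k-2}|\nabla u|^2]$. By (3), $m_k'=-k(2k-1)n_k$. The function $m_k$ is bounded, and by (4) it is $O(t^{-2k})$ at infinity. Hence
$$a_k=\int_0^\infty t^{2k-3}m_k\,dt\quad(k\ge2),\qquad b_k=\int_0^\infty t^{2k-2}n_k\,dt\quad(k\ge1)$$
are finite. Integration by parts in $t$ gives $b_1=I(0)$, and $b_k\le a_k$ for $k\ge2$.

For $k\ge2$, (5) and Lemma 1 with $F=u^k$ give
$$m_k=-\frac{2k-1}2\mathbb E[u^{2k-2}v\cdot\nabla u]\le k\sqrt{n_{k-1}}\Big(\sqrt{dm_k/t}+2k\sqrt{n_k}\Big).$$
Multiply by $t^{2k-3}$, integrate, and apply Cauchy–Schwarz:
$$a_k\le k\sqrt{b_{k-1}}\,(\sqrt d+2k)\sqrt{a_k}.$$
Thus $a_2\lesssim dI(0)$, which is the first claim, and $a_3\lesssim d^2I(0)$.

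Now let $U=\sup_t|u_t(X_t)|$ and $\Theta=\int_0^\infty t^3u_t(X_t)^6dt$. For every $\tau>0$, Hölder's inequality gives the pathwise bound
$$\int_0^\infty u_t^2\,dt\le\tau U^2+2^{2/3}\Theta^{1/3}\tau^{-1/3}.$$
Optimizing over $\tau$ yields $(\int u_t^2dt)^2\lesssim U\sqrt\Theta$. By Doob's inequality, $\mathbb EU^2\le4I(0)$. Since $\mathbb E\Theta=a_3$, Cauchy–Schwarz proves the second claim. ∎

**Lemma 3.** *Let the source be regular with $p_1\le2p_0$, and put $\delta^2=\int(p_0-p_1)^2/p_0$. Then $Q(1)\lesssim\delta\sqrt{Q(0)}$.*

*Proof.* Define
$$h_t=\frac{p_t-p_{t+1}}{p_t}\in[-1,1],\qquad z_t=\frac{\partial_t(p_t-p_{t+1})}{p_t}.$$
Both satisfy (3). In particular,
$$\|h_0\|=\delta,\qquad\int_0^\infty\|\nabla h_t\|^2dt\le\delta^2,\qquad\int_0^\infty\|\nabla u_t\|^2dt=I(0).\tag{8}$$
Also $\|z_t\|\le\sqrt{I(t)}+\sqrt{2I(t+1)}$, so $b(t)=\mathbb E[u_tz_t]$ is integrable on $(0,\infty)$.

*Step 1: telescoping.* Completing a square gives
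$$I(t+1)\ge\int\big(2u_t\,\partial_tp_{t+1}-u_t^2p_{t+1}\big)=I(t)-2b(t)+\mathbb E[u_t^2h_t].$$
Integrating over $t$, we obtain
$$\int_0^1I\,dt\le2\int_0^\infty b\,dt-\int_0^\infty\mathbb E[u_t^2h_t]\,dt.\tag{9}$$
Since $\mathbb E[u_t^2h_t]=\mathbb E[u_t^2h_0]$, Lemma 2 bounds the absolute value of the last integral by $C\delta\sqrt{dI(0)}$.

*Step 2: replacing $u_t$ by an increment.* Set
$$\psi_t=u_t-T_tu_{2t}=\mathbb E[u_t-u_{2t}\mid X_t].$$
By (3), $b(2t)=\mathbb E[u_{2t}z_t]$, so $b(t)-b(2t)=\mathbb E[\psi_tz_t]$. Therefore
$$\int_0^\infty b\,dt=2\int_0^\infty\mathbb E[\psi_tz_t]\,dt.\tag{10}$$
Jensen's inequality and (3) give
$$\|\psi_t\|^2\le I(t)-I(2t),\qquad\|\nabla\psi_t\|\le\|\nabla u_t\|+\|\nabla u_{2t}\|.$$
By Frullani's integral and (8),
$$\int_0^\infty\|\psi_t\|^2\frac{dt}t\le I(0)\log2,\qquad\int_0^\infty\|\nabla\psi_t\|^2dt\le3I(0).\tag{11}$$

*Step 3: estimating (10).* We have $pz=\frac12\Delta(ph)$. Integrate by parts, and then use (5) with $F=\psi h$:
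$$\mathbb E[\psi z]=-\tfrac12\mathbb E[\nabla\psi\cdot(\nabla h+hv)]=\tfrac12\mathbb E[(\psi v-\nabla\psi)\cdot\nabla h]+\mathbb E[u\psi h].$$
By Lemma 1, $\|\psi v-\nabla\psi\|\le\sqrt{d/t}\,\|\psi\|+3\|\nabla\psi\|$. By (8) and (11), the first term therefore has time integral at most $C\delta\sqrt{dI(0)}$.

For the second term, $u_t(u_t-u_{2t})$ is $\mathcal G_t$-measurable, so
$$\mathbb E[u_t\psi_th_t]=\mathbb E[u_t(u_t-u_{2t})h_t]=\mathbb E[u_t(u_t-u_{2t})h_0].$$
Along each path, $\int|u_t(u_t-u_{2t})|\,dt\le2\int u_t^2\,dt$. Lemma 2 then gives the same bound for this term. Combining with (9) and (10),
$$I(1)\le\int_0^1I\,dt\lesssim\delta\sqrt{dI(0)}.\tag{12}$$

*Step 4: the spatial score.* Let $J(t)=\mathbb E|v_t|^2$. Completing a square and using (5),
$$J(1)\ge\int\big(2v_0\cdot\nabla p_1-|v_0|^2p_1\big)=\int p_1\big(|v_0|^2-4u_0\big).$$
The last integral equals $J(0)$ when $p_1$ is replaced by $p_0$. Together with (3), this gives
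$$\int_0^1\mathbb E|\nabla v_t|_{\rm HS}^2\,dt=J(0)-J(1)\le\mathbb E[h_0(|v_0|^2-4u_0)]\le\delta\big(\sqrt{V(0)}+4\sqrt{I(0)}\big).$$
By (5), $V\le8I+2d\,\mathbb E|\nabla v|_{\rm HS}^2$. Integrate this over $[0,1]$ and use (12) and the monotonicity of $V$. The result is $V(1)/d^2\lesssim\delta\sqrt{Q(0)}$. Equation (12) gives the same bound for $I(1)/d$. ∎

For a source $\mu$, let $K(\mu)=\sup_{0<t\le1}t^2Q_\mu(t)$. By (4), $K(\mu)\le7/2$.

**Lemma 4.** *If $\mu$ and $\nu$ have all moments, then $K(\mu)\lesssim K(\nu)+H^2(\mu,\nu)$.*

*Proof.* Fix $t\le1$. Let $p$ and $q$ be the densities of $\mu_t$ and $\nu_t$, and write $H=H(\mu,\nu)$. The function $k=d(\mu-\nu)/d(\mu+\nu)$ satisfies $|k|\le1$ and $\int k^2d(\mu+\nu)\le2H^2$. Apply (4) to the source $(\mu+\nu)/2$. Jensen's inequality and the independence of $X_0$ and $B$ give
$$\int\frac{(\partial_tp-\partial_tq)^2}{p+q}\le\frac{dH^2}{t^2},\qquad\int\frac{|\nabla p-\nabla q|^4}{(p+q)^3}\le\frac{6d^2H^2}{t^2}.$$
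On $\{q\le3p\}$ we have $1/p\le4/(p+q)$. By the triangle inequality, this set contributes at most $C(K(\nu)+H^2)$ to $t^2Q_\mu(t)$.

The set $\{q>3p\}$ has $\mu_t$-mass at most $2H^2$. Lemma 2 for the source $\mu_{t/2}$, with the monotonicity of $\mathbb Eu^4$, gives
$$\mathbb Eu_t^4\lesssim\frac d{t^2}I_\mu(t/2)\lesssim\frac{d^2K(\mu)}{t^4}.$$
Lemma 1 gives $\mathbb E|v_t|^8\lesssim d^4K(\mu)/t^4$. By Cauchy–Schwarz, this set contributes at most $CH\sqrt{K(\mu)}$. Hence
$$K(\mu)\lesssim K(\nu)+H^2+H\sqrt{K(\mu)}.$$
Since $K(\mu)$ is finite, the last term can be absorbed. ∎

*Proof of Theorem 1.* Scale so that $s=1$, and let $\varepsilon=H(P,P_1)$. Introduce the auxiliary source $M=\sum_{j\ge0}2^{-j-1}P_j$, which satisfies $M_1\le2M$. Convexity of $H^2$, data processing and the triangle inequality give
$$H(M,M_1)\le\varepsilon,\qquad H^2(P,M)\le\sum_j2^{-j-1}j^2\varepsilon^2=3\varepsilon^2.$$
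For each $t>0$, Lemma 3 applies to the source $M_t$ with $\delta\le(1+\sqrt2)\varepsilon$. Thus $Q_M(t+1)\lesssim\varepsilon\sqrt{Q_M(t)}$, and so $K(M_1)\lesssim\varepsilon\sqrt{K(M)}$. By Lemma 4,
$$K(M)\lesssim K(M_1)+\varepsilon^2\lesssim\varepsilon\sqrt{K(M)}+\varepsilon^2.$$
Hence $K(M)\lesssim\varepsilon^2$. A second application of Lemma 4 gives $K(P)\lesssim\varepsilon^2$, which is (1). ∎

### B.2 Proof of Theorem 2, Part 1

Let $s=1$ and $\varepsilon=H(P,P_1)$. By Theorem 1 and monotonicity,
$$\sqrt{I(t)}\lesssim\sqrt d\,\varepsilon,\qquad\sqrt{V(t)}\lesssim d\,\varepsilon\qquad(t\ge1/4).\tag{13}$$

**Lemma 5.** *For $a,b\ge1/2$,*
$$H(P_a,P_b)\lesssim\varepsilon\sqrt d\,|a-b|,\qquad\Big\|\Big(\log\frac{p_a}{p_b}\Big)_+\Big\|_{L^2(p_a)}\lesssim\varepsilon\Big(\sqrt d\,|a-b|+\frac{d(a-b)^2}b\Big).$$

*Proof.* The curve $t\mapsto\sqrt{p_t}$ has speed $\sqrt{I(t)}/2$ in $L^2(dx)$. This proves the first bound.

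For the second, let $\kappa=(a-\frac14)/(b-\frac14)$. For $\frac14\le\tau\le b$, put $q_\tau=p_{1/4+\kappa(\tau-1/4)}$ and $\ell=\log(q_\tau/p_\tau)$. Then $\ell=0$ at $\tau=1/4$, and $\ell=\log(p_a/p_b)$ at $\tau=b$.

Let $u$ and $v$ be the scores at time $\frac14+\kappa(\tau-\frac14)$. By (5),
$$\partial_\tau q=\tfrac\kappa2\Delta q,\qquad\partial_\tau\ell=(\kappa-1)u+\tfrac12\Delta\ell+v\cdot\nabla\ell-\tfrac12|\nabla\ell|^2.$$
Integration by parts gives
$$\begin{aligned}\frac d{d\tau}\int q\,\ell_+^2&=\int q\,\ell_+\big[2(\kappa-1)u+(1-\kappa)v\cdot\nabla\ell-|\nabla\ell|^2\big]-\int_{\ell>0}q|\nabla\ell|^2\\&\le\int q\,\ell_+\Big[2|1-\kappa|\,|u|+\tfrac14(1-\kappa)^2|v|^2\Big].\end{aligned}$$
By Cauchy–Schwarz and (13), $\|\ell_+\|_{L^2(q_\tau)}$ grows at rate at most $C\varepsilon(\sqrt d\,|1-\kappa|+d(1-\kappa)^2)$. Integrate over $\tau$, using $(b-\frac14)|1-\kappa|=|a-b|$ and $b-\frac14\ge b/2$. ∎

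For positive probability densities $p,q$ and $\phi=\log(p/q)$, we have
$$D(p\|q)=\int p\,(\phi-1+e^{-\phi}),\qquad H^2(p,q)=\int p\,(1-e^{-\phi/2})^2.$$
Comparing the integrands gives
$$D\lesssim H^2+\int_{\phi>2}p\,\phi,\qquad\int_{\phi>1}p\lesssim H^2,\qquad\int_{\phi>1}p\,\phi\lesssim D.\tag{14}$$
The first two bounds imply $D\lesssim H^2+H\|\phi_+\|_{L^2(p)}$. Lemma 5 then yields
$$D(P_a\|P_b)\lesssim\varepsilon^2\Big(d(a-b)^2+\frac{d^{3/2}|a-b|^3}b\Big)\qquad(a,b\ge1/2).\tag{15}$$
Taking $a=1$ and $b=r$ proves (2) for $1/2\le r\le3/2$.

For $r>3/2$, let $n$ be a nearest integer to $r$. Write
$$\phi=\log\frac{p_1}{p_r}=\phi_1+\phi_2,\qquad\phi_1=\log\frac{p_1}{p_n},\quad\phi_2=\log\frac{p_n}{p_r}.$$
Lemma 5 gives $H^2(P_1,P_r)\lesssim dr^2\varepsilon^2$ and $\|\phi_+\|_{L^2(p_1)}\lesssim dr\varepsilon$. By (14), it remains to bound $\int_{\phi>2}p_1\phi$. We split the domain in two.

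- **Where $\phi_1>1$.** Data processing and the triangle inequality give $H(P_1,P_n)\le(n-1)\varepsilon$. By (14), this set has $P_1$-mass at most $Cr^2\varepsilon^2$. By Cauchy–Schwarz, it contributes at most $Cdr^2\varepsilon^2$.
- **Where $\phi_1\le1$.** Here $p_1\le e\,p_n$ and $\phi_2\ge\phi/2>1$. By (14), the contribution is at most $CD(P_n\|P_r)$. By (15), this is at most $C\varepsilon^2(d\langle r\rangle^2+d^{3/2}\langle r\rangle^3/r)$.

Since $r\le3(r-1)$, these bounds sum to at most $C\,\Gamma_d(r)\varepsilon^2$. ∎

### B.3 Proof of Theorem 2, Part 2

Only the lower bound remains. Let $s=1$.

**Weights.** For $L\ge1/2$, define probability weights $w_j\propto(j+1)^2e^{-j/L}$ for $j\ge0$. The normalizing sum is $\asymp L^3$, and
$$\sum_{j+1\le\max\{1,2L/3\}}w_j\gtrsim1,\qquad\sum_jw_j(j/L)^7\lesssim1,\qquad\sum_jw_j\log\frac{w_j}{w_{j+1}}\lesssim L^{-2}.\tag{16}$$
The first two bounds follow by comparison with integrals. For the third, put $\phi_j=\log(w_j/w_{j+1})$, so that $|\phi_j|\le1/L+2/(j+1)\le4$. Then
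$$\sum_jw_j\phi_j=w_0+\sum_jw_j(\phi_j-1+e^{-\phi_j})\lesssim w_0+\sum_jw_j\phi_j^2\lesssim L^{-2}.$$

For a mixture $P=\sum_jw_j\mu^{(j)}$, pair component $j$ of $P_1$ with component $j+1$ of $P$. The chain rule and data processing give
$$D(P_1\|P)\le CL^{-2}+\sum_jw_j\,D(T_1\mu^{(j)}\|\mu^{(j+1)}).\tag{17}$$

**Lemma 6.** *There is an absolute constant $A\ge2$ with the following property. Let $r>0$, $\bar r=\max\{r,1\}$, $\eta=\langle r\rangle$ and $\beta=\eta\sqrt d$. If $\beta\ge A\bar r$, then $R_d(r)\gtrsim\beta^3/\bar r$.*

*Proof.* Let $\zeta(\omega)=(1-16\omega^2)_+$ and $g=\zeta^6$. For each integer $k\ge\beta$, define a probability density
$$G_k(x)=Z_k^{-1}\gamma_k(x)\big[g(\omega_k(x))+e^{-\beta}\big],\qquad\omega_k(x)=\frac{|x|^2/d-k}\eta.$$
The source is $P=\sum_jw_jG_{\lceil\beta\rceil+j}$, with $L=\beta$.

Write $\lambda=k/\beta\ge1$. Under $\gamma_k$, the variable $\omega_k$ has the law of $\lambda(\chi_d^2-d)/\sqrt d$. By Stirling's formula, the $\chi^2_d$ density is $\gtrsim d^{-1/2}$ within distance $\sqrt d/8$ of $d$. Hence $Z_k\gtrsim1/\lambda$.

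*Step 1: the clean mismatch is $O(\beta^{-2})$.* Let $\alpha=k/(k+1)$. If $X_0\sim\gamma_k$, then given $X_1=x$, the vector $X_0$ has the law of $\alpha x+\sqrt\alpha N$. Writing $\omega=\omega_{k+1}(x)$ and expanding the square, we find
$$T_1G_k(x)=Z_k^{-1}\gamma_{k+1}(x)\big[\tilde g+e^{-\beta}\big],\qquad\tilde g=\mathbb E\,g(\omega+\xi),$$
where
$$\xi=(\alpha^2-1)\omega+\frac{2\alpha^{3/2}x\cdot N+\alpha(|N|^2-d)}{d\eta}.$$

Put $\sigma^2=(\lambda+\omega^2)/\beta$. Since $1-\alpha^2\le2/\beta$ and $|x|^2=d(k+1+\eta\omega)$, we have $|\mathbb E\xi|\lesssim\sigma^2$ and $\mathbb E\xi^6\lesssim\sigma^6$. Moreover, $|g'|\lesssim\zeta^5$, $|g''|\lesssim\zeta^4$, and $\zeta$ is Lipschitz. With $g$ and $\zeta$ evaluated at $\omega$, Taylor's formula gives
$$|\tilde g-g|\lesssim\sigma^2(\zeta+\sigma)^4.$$

Let $\Phi(a,b)=a\log(a/b)-a+b$. It is nonnegative, at most $(a-b)^2/b$, and at most $(a-b)\log(a/b)$. Use the first upper bound where $\zeta\ge\sigma$. Use the second where $\zeta<\sigma$, noting that the floor $e^{-\beta}$ keeps the logarithm below $2\beta$ in absolute value. This gives
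$$\Phi(\tilde g+e^{-\beta},g+e^{-\beta})\lesssim\sigma^4+\beta\sigma^6\lesssim(\lambda+\omega^2)^3\beta^{-2}.$$
The integral of the left side against $\gamma_{k+1}$ equals $Z_kD(T_1G_k\|G_{k+1})+\Phi(Z_k,Z_{k+1})$. Since $\int\omega^6\gamma_{k+1}\lesssim\lambda^6$, we obtain
$$D(T_1G_k\|G_{k+1})\lesssim\lambda^7\beta^{-2}.$$
By (16) and (17), $D(P_1\|P)\lesssim\beta^{-2}$.

*Step 2: the noisy mismatch is $\gtrsim\beta/\bar r$.* Let $Y_t=|X_t|^2/d$ and
$$\Omega=\{x:\ \langle|x|^2/d\rangle\le\eta/2,\ \ |x|^2/d\le3\beta\}.$$
We have
$$Y_t-Y_0-t=\frac{2X_0\cdot B_t}d+\Big(\frac{|B_t|^2}d-t\Big).$$
For $t\in\{1,r\}$ and $Y_0\le12\beta$, the Gaussian and chi-square tail bounds give
$$\Pr\big(|Y_t-Y_0-t|\ge\eta/4\ \big|\ X_0\big)\le4e^{-c\beta/\max\{t,1\}}.\tag{18}$$

Let $k$ be the label of the component from which $X_0$ is drawn. Except with probability $\sum_jw_je^{-\beta}/Z_{\lceil\beta\rceil+j}\lesssim e^{-\beta}$, we have $|Y_0-k|\le\eta/4$. By (16), $k\le2\beta$ with probability bounded below. Thus (18) gives $P_1(\Omega)\gtrsim1$ when $A$ is large.

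If $|Y_0-k|\le\eta/4$, then $\langle Y_0+r\rangle\ge3\eta/4$. In that case $X_r\in\Omega$ forces $|Y_r-Y_0-r|\ge\eta/4$, and (18) applies provided $Y_0\le12\beta$. If instead $Y_0>12\beta$, then $X_r\in\Omega$ forces the component of $B_r$ along $X_0$ to be below $-\sqrt{3\beta d}$. This has probability at most $e^{-3\beta d/(2r)}$.

Altogether, $P_r(\Omega)\le Ce^{-c\beta/\bar r}$. For large $A$, (7) gives $D(P_1\|P_r)\gtrsim\beta/\bar r$. Dividing by the bound of Step 1 proves the lemma. ∎

*Proof of the lower bound.* Keep the notation of Lemma 6. Since $r\ge1/2$, we have $\bar r\asymp r$.

The Gaussian example of Section 4 gives $R_d(r)\ge(r-1)^2$. Also $\Gamma_d(r)\le2d^{3/2}(r-1)^2$. We may therefore assume that $d$ exceeds any fixed absolute constant.

We first show that $R_d(r)\gtrsim d(r-1)^2$. Consider $P=\sum_jw_j\gamma_j$ with $L=r$. By (17), $D(P_1\|P)\lesssim r^{-2}$. There are three cases.

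- **$r\ge3/2$.** By (16), the ball $\{|x|^2\le2rd/3\}$ has $P_1$-mass bounded below. Its $P_r$-mass is at most $\Pr(\chi_d^2\le2d/3)\le2e^{-d/72}$. By (7), $D(P_1\|P_r)\gtrsim d$, so $R_d(r)\gtrsim dr^2$.

- **$|r-1|\le1/2$ and $\beta<A\bar r$.** Here $|r-1|\le2A/\sqrt d$. Let $\Omega=\{|x|^2\le d\}$. The mass of $\Omega$ under every component decreases with the variance, so
$$|P_r(\Omega)-P_1(\Omega)|\ge w_0\,\big|\Pr(\chi_d^2\le d/r)-\Pr(\chi_d^2\le d)\big|\gtrsim\sqrt d\,|r-1|.$$
The last step uses that, for large $d$, the $\chi_d^2$ density is $\gtrsim d^{-1/2}$ within distance $4A\sqrt d$ of $d$. Pinsker's inequality gives the claim.

- **$|r-1|\le1/2$ and $\beta\ge A\bar r$.** Lemma 6 gives $R_d(r)\gtrsim\beta^3/\bar r\ge\beta^2=d(r-1)^2$.

It remains to show that $R_d(r)\gtrsim\beta^3/\bar r$. If $\beta\ge A\bar r$, this is Lemma 6. Otherwise $\beta^3/\bar r\le A\beta^2\le Ad(r-1)^2$, and it follows from the bound just proved. ∎

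### B.4 Proof of Corollary 1

If $|r-1|\le c/\sqrt d$ with $c\le1/2$, then $\Gamma_d(r)\le c^2+2c^3$. Part 1 follows from (2) when $c$ is small.

In Part 2, if $r\ge1/2$, then Theorem 2 gives $R_d(r)>2$ when $C$ is large. If $r<1/2$, then $\beta=r\sqrt d\ge C$, and Lemma 6 gives the same conclusion. Finally, $D(P_s\|P_t)\le D(\gamma_s\|\gamma_t)<\infty$ by data processing. ∎

### B.5 Proof of Proposition 1

Scale so that $\lambda_{\max}=1$. The density of $W+s$ is at most $e^s$ times the density of $W$. Hence $D(P_s\|P)\le s$ and $\bar D(0)\le1/2$.

For $t>0$, let $\tau=\min\{t,1\}$ and $\Omega=\{|x|^2\le\tau d/2\}$. Then $P_t(\Omega)\le\Pr(\chi_d^2\le d/2)\le e^{-0.096d}$. For $s\le\tau/4$,
$$P_s(\Omega)\ge\tfrac12\Pr(W\le\tau/4)\ge\tau/10.$$
By (7),
$$\bar D(t)\ge\frac\tau4\,(0.0096\,\tau d-\log2)\ge\frac{d\tau^2}{420}-\frac14.$$
If $\bar D(t)\le\bar D(0)$, it follows that $\tau\le18/\sqrt d$. For $d>324$ this forces $\tau<1$, so $t=\tau\le18/\sqrt d$. ∎
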